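# Positive Definite Secant Updates for Chordal Sparsity Patterns and Any Number of Secant Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis and Schnabel showed that a symmetric positive definite matrix maps $s\neq0$ to $y$ exactly when $y^Ts>0$, and that Broyden's update of a Cholesky factor then produces one, the BFGS update. We extend both assertions to $p$ simultaneous secant equations under any chordal sparsity pattern, with no assumption on the steps. The same theorem covers arbitrary patterns when $p=1$ or when the steps satisfy a rank condition.

For a chordal pattern of order $n$ with cliques of size at most $\omega$, existence is decided and the update is found in $O(n\omega^2p^3)$ exact operations. Under the usual smoothness assumptions the resulting method is locally q-superlinearly convergent, provided the Hessian at the solution is a sum of positive definite matrices on cliques. Every positive definite matrix with a chordal pattern is such a sum. For unrestricted patterns, existence with two secant equations is as hard to decide as a general strict linear matrix inequality.

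## 1. Introduction and Background

In 1980, Dennis and Schnabel [7, Theorem 2.2] joined an existence theorem to an update formula. Let $H_c=L_cL_c^T$ be a positive definite Hessian approximation, $s\neq0$ a step, and $y$ the change in the gradient. They proved that $H_+s=y$ has a symmetric positive definite solution if and only if $y^Ts>0$. In that case one solution is $H_+=J_+J_+^T$, where

$$J_+=L_c+\frac{(y-L_cv)v^T}{v^Tv},\qquad v=\pm\sqrt{\frac{y^Ts}{s^TH_cs}}\;L_c^Ts. \tag{1.1}$$

Here $J_+$ is Broyden's update of $L_c$, and $H_+$ is the BFGS update of $H_c$.

In large problems one also wants $H_+$ to have the zeros of the Hessian, and often to match several steps. Let $G$ be a graph on $\{1,\dots,n\}$. Let $\mathcal S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $S,Y\in\mathbb R^{n\times p}$ put

$$Q_G(Y,S)=\{H\in\mathcal S(G):HS=Y\}.$$

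We ask when this set contains a positive definite matrix, and what should replace (1.1).

The two requirements have mostly been treated separately. For dense matrices and $S$ of rank $p$, Schnabel [16] showed that the condition is that $Y^TS$ be symmetric and positive definite, and he gave the block BFGS update. A factored form of it appears in [12], and a convergence theory in [11].

For $p=1$, Toint [18] found the sparse least change update, which need not be positive definite. He later showed [19] that $y^Ts>0$ suffices for existence when $G$ is connected and $s$ has no zero component. Sorensen's example [17] shows the difficulty caused by vanishing components. Fletcher [9] obtained a sparse positive definite generalization of the BFGS update, defined by a nonlinear system that is solved iteratively.

Other approaches change the problem. Fletcher, Grothey and Leyffer [10] fit several sparse secant equations by least squares, and Yamashita [20] gives up the exact secant equation. The partitioned method of Griewank and Toint [13] needs the gradients of individual element functions, and its BFGS form needs positive curvature in each element.

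Combining the known conditions does not answer our question. Take tridiagonal matrices of order three, with

$$S=\begin{pmatrix}1&-1\\1&0\\1&1\end{pmatrix},\qquad Y=\operatorname{diag}(1,-1,1)\,S.$$

Then $Y^TS=\operatorname{diag}(1,2)$, but the only member of $Q_G(Y,S)$ is $\operatorname{diag}(1,-1,1)$. The explanation is that sparse secant equations can determine the curvature in directions outside the range of $S$.

In Section 2 we identify these directions. They are the vectors that agree on each clique with some combination of the steps. In Section 3 we prove the main result, Theorem 3.3. For chordal $G$ and arbitrary $S$ and $Y$, a positive definite solution exists exactly when the linear equations are consistent and the curvature in these directions is positive. A finite sequence of Broyden updates then constructs one from $S$, $Y$ and the current factor. The theorem also applies to every graph when $p=1$, and it contains the existence results of [7], [16] and [19]. To our knowledge, neither the criterion for $p\geq2$ nor the update has appeared before.

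Section 4 proves local superlinear convergence, and Section 5 counts operations. The appendix shows what goes wrong for general patterns when $p=2$. We make no claim about global convergence or rounding errors.

Our tools have several sources. Splitting a positive definite matrix over cliques goes back to [14], and the last step of our update is a partitioned update in the sense of [13]. The subspace of Section 2 is the one that arises in facial reduction by cliques for matrix completion [8]. Alfakih [1] characterized the chordal frameworks in general position that have a positive semidefinite stress matrix of maximal rank. That is the homogeneous problem $HS=0$, and it is the closest relative of Corollary 3.5.

## 2. The Curvature Condition for a Sparse Pattern

We write $A\succeq B$ when $A-B$ is positive semidefinite, $A^\dagger$ for the pseudoinverse, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A graph is *chordal* if every cycle of length at least four has a chord. Band patterns are chordal, and so is the filled pattern of any sparse Cholesky factorization.

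Fix a *cover* of $G$, that is, cliques $C_1,\dots,C_m$ that contain every vertex and every edge. Let $P_i$ select the coordinates in $C_i$, and set $S_i=P_iS$. A *splitting* of $B\in\mathcal S(G)$ is a tuple of symmetric matrices $B_i$ with

$$B=\sum_i P_i^TB_iP_i .$$

Assigning each entry to the first clique that contains it gives a splitting that depends linearly on $B$. The *local span* of the steps is

$$\mathcal L=\{x\in\mathbb R^n: P_ix\in\operatorname{range}(S_i)\text{ for all }i\}.$$

It contains the range of $S$. In the example of Section 1 it is all of $\mathbb R^3$.

Now arrange the indices $1,\dots,m$ in a tree with root $m$, numbered so that the parent $\pi(i)$ of $i$ exceeds $i$. We call its edges *links*. Let $T_i$ consist of $i$ and its descendants. Put $K_i=C_i\cap C_{\pi(i)}$ and $K_m=\emptyset$. With $\sigma_v^T$ denoting row $v$ of $S$, define the subspaces

$$U_i=\operatorname{span}\{\sigma_v:v\in C_i\},\qquad W_i=\operatorname{span}\{\sigma_v:v\in K_i\}$$

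of $\mathbb R^p$. Thus $W_i\subseteq U_i\cap U_{\pi(i)}$ for $i<m$. We say that the tree is *adapted to $S$* if $\sigma_v\in W_i$ whenever $v$ lies both in a clique of $T_i$ and in a clique outside $T_i$.

**Lemma 2.1:** An adapted tree exists in each of the following cases.

(a) $G$ is chordal, the cover consists of its maximal cliques, and $S$ is arbitrary.

(b) $p=1$, and $G$, the cover and $S$ are arbitrary.

(c) The cliques can be arranged in a tree with $W_i=\mathbb R^p$ for all $i<m$.

**Proof:** The maximal cliques of a chordal graph form a tree in which the cliques containing any given vertex are connected [3]. If $G$ is disconnected, join the trees of its components arbitrarily. A vertex that occurs inside and outside $T_i$ then belongs to $K_i$, which gives (a).

For (b), join two cliques when they share a vertex with $\sigma_v\neq0$. Take a spanning tree of each component of this graph, and add arbitrary links to obtain one tree. The links of the first kind have $W_i=\mathbb R$. No vertex with $\sigma_v\ne0$ occurs on both sides of an added link.

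Case (c) is immediate. ∎

The next lemma shows that the data determine the curvature on all of $\mathcal L$.

**Lemma 2.2:** If there is an adapted tree, then all matrices in $Q_G(Y,S)$ define the same quadratic form on $\mathcal L$.

**Proof:** Let $\Omega$ be the difference of two such matrices, so that $\Omega S=0$. Take a splitting $(\Omega_i)$ and set

$$\Omega^{(i)}=\sum_{j\in T_i}P_j^T\Omega_jP_j,\qquad F_i=S^T\Omega^{(i)}S .$$

Row $v$ of $\Omega^{(i)}S$ vanishes if $v$ lies in no clique of $T_i$. It also vanishes if $v$ lies in no clique outside $T_i$, because it is then a row of $\Omega S$. For every other $v$ we have $\sigma_v\in W_i$. Hence the symmetric matrix $F_i$ has its range in $W_i$, and $F_m=0$.

Let $x\in\mathcal L$, say $P_ix=S_ia_i$. For $v\in K_i$ we have $\sigma_v^Ta_i=x_v=\sigma_v^Ta_{\pi(i)}$, so $F_i(a_i-a_{\pi(i)})=0$. Since $S_i^T\Omega_iS_i=F_i-\sum_{\pi(j)=i}F_j$, we obtain

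$$x^T\Omega x=\sum_i a_i^TS_i^T\Omega_iS_ia_i=\sum_{i<m}\left(a_i^TF_ia_i-a_{\pi(i)}^TF_ia_{\pi(i)}\right)=0.\qquad∎$$

When there is an adapted tree and $Q_G(Y,S)$ is nonempty, we may therefore define the *curvature form*

$$\kappa(x)=x^TBx,\qquad x\in\mathcal L,$$

using any $B\in Q_G(Y,S)$, definite or not. It will take the place of $y^Ts$.

## 3. A Sparse BFGS from the Broyden Update

We keep the current approximation in the form

$$H_c=L_cL_c^T,\qquad L_c=[\,P_1^TL_1,\ \dots,\ P_m^TL_m\,], \tag{3.1}$$

where each $L_i$ is square and nonsingular, and we write $H_i=L_iL_i^T$. Every positive diagonal matrix has this form. For a chordal graph covered by its maximal cliques, so does every positive definite matrix in $\mathcal S(G)$; see Section 5.

The plan is to divide $Y$ among the cliques so that each receives positive curvature, and then to treat each $L_i$ as in [7].

**Sparse BFGS Procedure**

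1. Find the symmetric matrices $B_i$ that solve
$$\min\ \sum_i\|L_i^{-1}(B_i-H_i)L_i^{-T}\|_F^2\quad\text{subject to}\quad\sum_iP_i^TB_iS_i=Y.$$
Stop if the constraints are inconsistent.

2. If $S_i^TB_iS_i\succeq\frac12S_i^TH_iS_i$ for all $i$, keep the $B_i$. Otherwise replace them by the splitting of Lemma 3.2, and stop if the test in that lemma fails.

3. Put $Y_i=B_iS_i$. Take the $J_i$ nearest to $L_i$ with $J_iV_i=Y_i$, where $V_i$ is chosen as in Lemma 3.1 so that $J_i^TS_i=V_i$. Set $J_+=[\,P_1^TJ_1,\dots,P_m^TJ_m\,]$.

We begin with step 3. The following lemma is the factored block BFGS update [12, 16]. We prove it because we need it for steps of any rank.

**Lemma 3.1:** Let $L$ be nonsingular, $H=LL^T$, $B$ symmetric, and $Y=BS$. Suppose that $A=S^TBS$ is positive definite on $U=\operatorname{range}(S^T)$. Then there is an $\alpha\in\mathbb R^{p\times p}$ with $\alpha^T(S^THS)\alpha=A$. For any such $\alpha$, let

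$$V=L^TS\alpha,\qquad J=L+(Y-LV)V^\dagger. \tag{3.2}$$

Then $J$ is the solution of $JV=Y$ nearest to $L$ in the Frobenius norm. Moreover $J^TS=V$, $J$ is nonsingular, and

$$JJ^T=H-HS(S^THS)^\dagger S^TH+YA^\dagger Y^T. \tag{3.3}$$

**Proof:** Both $S^THS$ and $A$ are positive semidefinite with range $U$. Their Cholesky factors in an orthonormal basis of $U$ give $\alpha$.

Since $V^TV=A$, the matrices $V$ and $S$ have the same null space. It follows that $YV^\dagger V=Y$ and, by comparing ranks, that $\operatorname{range}(V)=\operatorname{range}(L^TS)$. Write

$$J=L(I-VV^\dagger)+YV^\dagger .$$

Then $JV=Y$, and $J$ agrees with $L$ on $\operatorname{range}(V)^\perp$, so it is the nearest solution. Also $J^TS=(V^\dagger)^TA=V$. The cross terms in $JJ^T$ vanish, which gives (3.3).

Finally, suppose $J^Tx=0$. Then $(I-VV^\dagger)L^Tx=0$, so $x=Sa$ for some $a$. Now $Va=J^Tx=0$, and therefore $x=0$. ∎

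The main work is in step 2. A clique can pass to its parent any symmetric matrix of curvature whose range lies in $W_i$. We first compute, from the leaves upward, the most that each subtree can spare. This is a Schur complement, which in the semidefinite case is Anderson's shorted operator [2]. We then return a share to each subtree, from the root downward.

Let $(B_i)$ be a splitting of some $B\in Q_G(Y,S)$, and put $A_i=S_i^TB_iS_i$. Let the columns of $Z_i$ be a basis of $U_i\cap W_i^\perp$. For $i=1,\dots,m$ in turn, form

$$M_i=A_i+\sum_{\pi(j)=i}N_j \tag{3.4}$$

and *test* whether $Z_i^TM_iZ_i$ is positive definite. If it is, put

$$R_i=M_iZ_i(Z_i^TM_iZ_i)^{-1}Z_i^TM_i,\qquad N_i=M_i-R_i. \tag{3.5}$$

If $Z_i$ has no columns, the test is passed and $R_i=0$. Other products over an empty basis are also read as zero. By induction, $M_i$, $R_i$ and $N_i$ are symmetric with range in $U_i$. Since $N_iZ_i=0$, the range of $N_i$ lies in $W_i$. In particular $N_m=0$.

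**Lemma 3.2:** Suppose the tree is adapted to $S$. If a test fails, then $\kappa(x)\le0$ for some nonzero $x\in\mathcal L$. If every test is passed, then (3.6) and (3.7) below give a splitting $(\hat B_i)$ of $B$ with each $S_i^T\hat B_iS_i$ positive definite on $U_i$.

**Proof:** Suppose the first failure is at $i$. Choose a nonzero $a_i\in U_i\cap W_i^\perp$ with $a_i^TM_ia_i\le0$. Set $a_j=0$ for $j\notin T_i$. For the proper descendants $j$ of $i$, working downward, set

$$a_j=a_{\pi(j)}-Z_j(Z_j^TM_jZ_j)^{-1}Z_j^TM_ja_{\pi(j)} .$$

Then $a_j-a_{\pi(j)}\perp W_j$ for every $j<m$. Because the tree is adapted, $\sigma_v^Ta_j$ is constant along the path between any two cliques that contain $v$. So there is an $x\in\mathcal L$ with $P_jx=S_ja_j$ for all $j$. It is nonzero because $S_ia_i\neq0$.

For a proper descendant $j$ of $i$ we have $Z_j^TM_ja_j=0$. Hence $R_ja_j=0$ and

$$a_j^TM_ja_j=a_j^TN_ja_j=a_{\pi(j)}^TN_ja_{\pi(j)} .$$

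By (3.4), the following sum telescopes:

$$\kappa(x)=\sum_{j\in T_i}\Big(a_j^TM_ja_j-\sum_{\pi(l)=j}a_j^TN_la_j\Big)=a_i^TM_ia_i\le0 .$$

Now suppose that every test is passed. Let the columns of $\Psi_j$ be a basis of $W_j$. Starting from $D_m=0$, define for $i=m,\dots,1$

$$E_i=R_i+D_i,\qquad D_j=\frac{|T_j|}{|T_i|}\,\Psi_j(\Psi_j^TE_i^\dagger\Psi_j)^{-1}\Psi_j^T\quad\text{for }\pi(j)=i. \tag{3.6}$$

We claim that $D_i$ and $E_i$ are positive semidefinite, with ranges $W_i$ and $U_i$ respectively. This holds for $D_m$. Assume it for $D_i$. Then $E_i\succeq0$ has range in $U_i$. If $a\in U_i$ and $a^TE_ia=0$, then $a\perp W_i$, so $a=Z_ic$ for some $c$. Also $0=a^TR_ia=c^TZ_i^TM_iZ_ic$, so $a=0$. This proves the claim for $E_i$. Since $W_j\subseteq U_i$, the claim follows for $D_j$ at each child $j$.

The matrix $(E_i^\dagger)^{1/2}\Psi_j(\Psi_j^TE_i^\dagger\Psi_j)^{-1}\Psi_j^T(E_i^\dagger)^{1/2}$ is an orthogonal projector. Multiplying on both sides by $E_i^{1/2}$ shows that $D_j\preceq(|T_j|/|T_i|)E_i$. The sizes $|T_j|$ of the children add up to $|T_i|-1$, so

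$$E_i-\sum_{\pi(j)=i}D_j\succeq E_i/|T_i| .$$

It remains to realize the left side as $S_i^T\hat B_iS_i$. For $j<m$, let $S_{K_j}$ consist of the rows of $S$ in $K_j$, and put

$$\Gamma_j=(S_{K_j}^\dagger)^T(N_j-D_j)S_{K_j}^\dagger . \tag{3.7}$$

Since $S_{K_j}^\dagger S_{K_j}$ projects onto $W_j$, we have $S_{K_j}^T\Gamma_jS_{K_j}=N_j-D_j$. For each $j<m$, subtract $\Gamma_j$ from the $K_j\times K_j$ block of $B_j$ and add it to that block of $B_{\pi(j)}$. The result is a splitting $(\hat B_i)$ of the same matrix $B$, and

$$S_i^T\hat B_iS_i=A_i-(N_i-D_i)+\sum_{\pi(j)=i}(N_j-D_j)=E_i-\sum_{\pi(j)=i}D_j .\qquad∎$$

We can now state the main result.

**Theorem 3.3:** Let $S,Y\in\mathbb R^{n\times p}$, and let the cover of $G$ have a tree adapted to $S$. In particular, $S$ may be arbitrary if $G$ is chordal and covered by its maximal cliques, or if $p=1$. Let $H_c$ be any matrix of the form (3.1). The following are equivalent.

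(i) $Q_G(Y,S)$ contains a positive definite matrix.

(ii) $Q_G(Y,S)$ is nonempty, and $\kappa$ is positive definite on $\mathcal L$.

(iii) The Sparse BFGS Procedure runs to completion.

When they hold, $H_+=J_+J_+^T$ is a positive definite member of $Q_G(Y,S)$. Each $J_i$ is nonsingular and $\operatorname{rank}(J_i-L_i)\le p$. If $H_cS=Y$, then $H_+=H_c$. For $m=p=1$ and $s\ne0$, condition (ii) is $y^Ts>0$ and $J_+$ is (1.1).

**Proof:** If (i) holds, Lemma 2.2 lets us evaluate $\kappa$ with a positive definite matrix, which gives (ii).

Assume (ii). Step 1 is feasible, since every member of $Q_G(Y,S)$ has a splitting. By Lemma 3.2, no test in step 2 can fail. After either branch of step 2, each $S_i^TB_iS_i$ is positive definite on $U_i$. So Lemma 3.1 applies on every clique, and (iii) holds.

Assume (iii). By Lemma 3.1, each $J_i$ is nonsingular and $J_iJ_i^TS_i=Y_i$. The cliques cover all vertices, so

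$$H_+=\sum_iP_i^TJ_iJ_i^TP_i$$

is positive definite. It lies in $\mathcal S(G)$, and $H_+S=\sum_iP_i^TB_iS_i=Y$. This gives (i).

The rank bound follows from (3.2). If $H_cS=Y$, then step 1 returns $B_i=H_i$, step 2 keeps them, and (3.3) gives $J_iJ_i^T=H_i$.

If $m=p=1$ and $s\neq0$, then $G$ is complete, $Q_G(y,s)$ is nonempty, $\mathcal L$ is spanned by $s$, and $\kappa(s)=y^Ts$. Here $\alpha^2=y^Ts/s^TH_cs$, and (3.2) becomes (1.1). ∎

We close the section with three consequences. The first removes the restrictions on $G$ and $s$ from Toint's theorem. We will use the fact that $Q_G(Y,S)$ is nonempty if and only if

$$\langle\Lambda,Y\rangle=0\quad\text{whenever}\quad \Lambda_iS_i^T+S_i\Lambda_i^T=0\ \text{ for all }i, \tag{3.8}$$

where $\Lambda\in\mathbb R^{n\times p}$ and $\Lambda_i=P_i\Lambda$. Indeed, these $\Lambda$ form the null space of the adjoint of $(B_i)\mapsto\sum_iP_i^TB_iS_i$.

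**Corollary 3.4:** Let $G$ be any graph and $s,y\in\mathbb R^n$. Then $Q_G(y,s)$ contains a positive definite matrix if and only if both of the following hold.

(a) $y_v=0$ whenever $s$ vanishes at $v$ and at all neighbors of $v$.

(b) $\sum_{v\in K}s_vy_v>0$ for every connected component $K$ of the subgraph induced on the support of $s$.

**Proof:** The equations in (3.8) say that $\lambda_us_v+s_u\lambda_v=0$ when $u=v$ or $u$ is adjacent to $v$. They hold exactly when $\lambda$ vanishes on the support of $s$ and on its neighbors. So (3.8) is (a).

The restrictions $s^K$ of $s$ to the components form a basis of $\mathcal L$. No edge joins two components. Hence for $B\in Q_G(y,s)$ we have $(s^K)^TBs^{K'}=0$ when $K\neq K'$, and $(s^K)^TBs^K=(s^K)^Ty$. So $\kappa$ is positive definite exactly when (b) holds. ∎

The second gives conditions under which sparsity costs nothing.

**Corollary 3.5:** Let $G$ be any graph, let $S$ have rank $p$, and suppose case (c) of Lemma 2.1 holds. Then $Q_G(Y,S)$ contains a positive definite matrix if and only if $Y^TS$ is symmetric and positive definite.

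**Proof:** Necessity is clear. For sufficiency, note that each $S_i$ has rank $p$. The equations in (3.8) therefore give $\Lambda_i=S_i\Theta_i$ with $\Theta_i$ skew-symmetric. Comparing the rows in $K_i$ gives $\Theta_i=\Theta_{\pi(i)}$. Thus $\Lambda=S\Theta$ with $\Theta$ skew-symmetric, and $\langle\Lambda,Y\rangle=\langle\Theta,S^TY\rangle=0$.

The same comparison shows that $\mathcal L=\operatorname{range}(S)$, and $\kappa(Sa)=a^TS^TYa$. ∎

This applies to band matrices of half-bandwidth $b<n$ when every $b$ consecutive rows of $S$ have rank $p$. It also applies, with $p=2$, to a mesh of triangles connected through common edges, provided the rows of $S$ at the two ends of each edge are independent. Such meshes need not be chordal.

The third consequence says how positive a solution can be.

**Corollary 3.6:** Suppose there is an adapted tree, $S\ne0$, and $Q_G(Y,S)$ is nonempty. Then

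$$\sup_{H\in Q_G(Y,S)}\lambda_{\min}(H)=\min_{0\neq x\in\mathcal L}\frac{\kappa(x)}{x^Tx}.$$

**Proof:** For each real $\mu$, apply Theorem 3.3 to $Q_G(Y-\mu S,S)=Q_G(Y,S)-\mu I$, whose curvature form is $\kappa(x)-\mu x^Tx$. ∎

## 4. Local Superlinear Convergence

We next show that the update keeps the local convergence of the BFGS method, with constants that do not depend on the size of any component of the steps. We use the trace and determinant measure of Byrd and Nocedal [5] in a bounded deterioration argument of the kind introduced in [4]. For tuples $\mathbf B=(B_i)$ and $\mathbf H=(H_i)$ of positive definite matrices, let

$$\Phi(\mathbf B,\mathbf H)=\sum_i\left[\operatorname{tr}(H_i^{-1}B_i)-\log\det(H_i^{-1}B_i)-|C_i|\right].$$

This is nonnegative, and it vanishes only when $\mathbf B=\mathbf H$.

Step 1 is a minimum norm problem, so its solution has the form

$$B_i-H_i=H_i(\Lambda_iS_i^T+S_i\Lambda_i^T)H_i \tag{4.1}$$

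for a multiplier $\Lambda\in\mathbb R^{n\times p}$. We write $\delta^2$ for its optimal value. No adapted tree is needed in this section.

**Lemma 4.1:** Suppose some member of $Q_G(Y,S)$ has a splitting $\bar{\mathbf B}$ with

$$\sum_i\|L_i^{-1}\bar B_iL_i^{-T}-I\|_F^2\le1/100. \tag{4.2}$$

Then step 2 keeps the matrices of step 1. The tuple $\mathbf H^+=(J_iJ_i^T)$ satisfies

$$\sum_i\|L_i^{-1}H_i^+L_i^{-T}-I\|_F^2\le1.01\,\delta^2\le 0.0101,\qquad\Phi(\bar{\mathbf B},\mathbf H^+)\le\Phi(\bar{\mathbf B},\mathbf H)-\delta^2/5 .$$

**Proof:** Let $X$, $E$ and $X'$ be block diagonal, with blocks $L_i^{-1}B_iL_i^{-T}-I$, $L_i^{-1}\bar B_iL_i^{-T}-I$ and $L_i^{-1}H_i^+L_i^{-T}-I$ respectively. Then $X$ is the minimum norm solution of a linear system that $E$ also solves. Hence

$$\langle X,E\rangle=\|X\|_F^2=\delta^2,\qquad\delta\le\|E\|_F\le0.1 .$$

So $B_i\succeq0.9H_i$, and step 2 changes nothing.

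Partition the matrices according to $\bigoplus_i\operatorname{range}(L_i^TS_i)$ and its orthogonal complement. By (4.1), $X_{22}=0$. By (3.3),

$$X'=X+N,\qquad N=\begin{pmatrix}0&0\\0&X_{21}(I+X_{11})^{-1}X_{21}^T\end{pmatrix}.$$

Since $\|X_{21}\|_F^2\le\delta^2/2$, we have $\|N\|_F\le0.56\,\delta^2$. Since $\langle X,N\rangle=0$, it follows that $\|X'\|_F^2\le1.01\,\delta^2$ and $\|X'\|_2\le0.101$.

Let $g(t)=(1+t)^{-1}-1+\log(1+t)$, and let $\lambda_j$ be the eigenvalues of $X'$. Then

$$\Phi(\bar{\mathbf B},\mathbf H^+)-\Phi(\bar{\mathbf B},\mathbf H)=\sum_jg(\lambda_j)+\langle(I+X')^{-1}-I,\,E\rangle .$$

From $g(0)=0$ and $g'(t)=t/(1+t)^2$, the sum is at most $1.01\delta^2/(2\cdot0.899^2)\le0.63\,\delta^2$. For the other term, use

$$(I+X')^{-1}-I=-X-N+X'^2(I+X')^{-1}.$$

Its inner product with $E$ is at most $-\delta^2+0.1(0.56+1.13)\delta^2\le-0.83\,\delta^2$. Adding the two bounds completes the proof. ∎

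Consider the iteration $x_{k+1}=x_k-(H^{(k)})^{-1}\nabla f(x_k)$, in which $H^{(k)}$ and its splitting $\mathbf H^{(k)}$ are updated by the procedure with data $S^{(k)},Y^{(k)}$. Write $s_k=x_{k+1}-x_k$ and $e_k=\|x_k-x_*\|$.

**Theorem 4.2:** Let $f$ be twice continuously differentiable near $x_*$, with $\nabla f(x_*)=0$ and $H_*=\nabla^2f(x_*)$. Suppose that $\nabla^2f(x)\in\mathcal S(G)$ and $\|\nabla^2f(x)-H_*\|\le\gamma\|x-x_*\|$ near $x_*$. Suppose that $H_*$ has a splitting $\mathbf B^*$ into positive definite matrices. Assume that the data satisfy

$$s_k\in\operatorname{range}(S^{(k)}),\qquad Y^{(k)}=\bar H^{(k)}S^{(k)},\qquad\|\bar H^{(k)}-H_*\|\le\gamma\max(e_k,e_{k+1}) \tag{4.3}$$

for some $\bar H^{(k)}\in\mathcal S(G)$.

Then there are $\eta,c>0$ with the following property. If $x_0$ is within $\eta$ of $x_*$ and $\mathbf H^{(0)}$ is within $\eta$ of $\mathbf B^*$, the iteration is well defined and converges q-superlinearly to $x_*$. Moreover $e_k\le(c/k)^{k/2}e_0$ for $k\geq1$.

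The ordinary choice $S^{(k)}=s_k$, $Y^{(k)}=\nabla f(x_{k+1})-\nabla f(x_k)$ satisfies (4.3), with $\bar H^{(k)}$ the mean Hessian along the step. So do the products of $\nabla^2f(x_{k+1})$ with any set of directions whose span contains $s_k$.

**Proof:** Choose a closed ball $\mathcal B$ about $\mathbf B^*$ so small that:

- its members are positive definite tuples;
- any two members satisfy (4.2), in the roles of $\mathbf H$ and $\bar{\mathbf B}$;
- the matrix $H$ assembled from any member satisfies $\|I-H^{-1}H_*\|\le1/4$.

Let $\mathcal K$ be the compact set of tuples that lie between $\frac12\mathbf H$ and $2\mathbf H$ for some $\mathbf H\in\mathcal B$. The function $\Phi(\cdot,\mathbf H)$ is Lipschitz on $\mathcal B$, uniformly for $\mathbf H\in\mathcal K$. By compactness there is a $\tau>0$ such that $\mathbf H\in\mathcal K$ and $\Phi(\mathbf B^*,\mathbf H)<\tau$ imply $\mathbf H\in\mathcal B$. Put $\phi_k=\Phi(\mathbf B^*,\mathbf H^{(k)})$.

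Suppose $\mathbf H^{(k)}\in\mathcal B$ and $e_k\le\eta$. If $\eta$ is small, then $e_{k+1}\le e_k/2$. Adding the linear splitting of $\bar H^{(k)}-H_*$ to $\mathbf B^*$ gives a splitting of $\bar H^{(k)}$ that lies in $\mathcal B$ and within $O(e_k)$ of $\mathbf B^*$. Lemma 4.1 then gives $\mathbf H^{(k+1)}\in\mathcal K$ and

$$\phi_{k+1}\le\phi_k-\delta_k^2/5+c_1e_k,$$

with $c_1$ independent of $k$ and $\eta$. Take $\eta$ so small that $\mathbf H^{(0)}\in\mathcal B$ and $\phi_0+2c_1e_0<\tau$. By induction, $\mathbf H^{(k)}\in\mathcal B$ and $e_k\le2^{-k}e_0$ for all $k$. Summing gives $\sum_k\delta_k^2\le5\tau$.

By (4.3) and the secant equations, $\bar H^{(k)}s_k=H^{(k+1)}s_k$. Therefore

$$H_*(x_{k+1}-x_*)=(H^{(k+1)}-H^{(k)})s_k+(H_*-\bar H^{(k)})s_k+\big[H_*(x_k-x_*)-\nabla f(x_k)\big].$$

Lemma 4.1 gives $\|H^{(k+1)}-H^{(k)}\|=O(\delta_k)$. So $e_{k+1}\le\rho_ke_k$ with $\rho_k=c_2(\delta_k+e_k)$, and $\sum_k\rho_k^2\le c$ for a constant $c$. In particular $\rho_k\to0$. The inequality of the arithmetic and geometric means gives $\rho_0\cdots\rho_{k-1}\le(c/k)^{k/2}$. ∎

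## 5. Computing the Factors

In this section $G$ is chordal and is covered by its maximal cliques. There are at most $n$ of them, and we suppose that each has at most $\omega$ vertices. We order the vertices by a perfect elimination ordering, in which the later neighbors of each vertex form a clique [3]. Symmetric elimination in this order creates no fill.

Every positive definite $H_c\in\mathcal S(G)$ has the form (3.1), by the following known argument [14]. Choose $\varepsilon>0$ so that $H_c-\varepsilon\sum_iP_i^TP_i$ is positive definite, and compute its Cholesky factor. Each column is supported in some $C_i$. Assign the outer product of that column to $H_i$, and then add $\varepsilon I$ to every $H_i$. This is needed only at the start, since the update preserves (3.1).

The same argument supplies $\mathbf B^*$ in Theorem 4.2 whenever $H_*$ is positive definite. For fixed $\varepsilon$ the construction is continuous, so any $H^{(0)}\in\mathcal S(G)$ near $H_*$ has a splitting near $\mathbf B^*$.

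By (4.1), step 1 amounts to solving

$$\sum_iP_i^TH_i(\Lambda_iS_i^T+S_i\Lambda_i^T)H_iS_i=Y-H_cS .$$

These are normal equations. They are symmetric and positive semidefinite, and they are consistent exactly when $Q_G(Y,S)$ is nonempty. Two rows of $\Lambda$ are coupled only if their vertices share a clique, so the system has the pattern of $G$ with $p\times p$ blocks.

Assembly takes $O(n\omega^2p^2)$ operations, and elimination takes $O(n\omega^2p^3)$. In a semidefinite system a zero pivot comes with a zero row, so no reordering is needed. The corresponding entry of the right side tests consistency.

Steps 2 and 3 take $O(\omega^2p+\omega p^2+p^3)$ operations for each clique and each link, if the $H_i$ are carried along by (3.3). The whole procedure therefore takes $O(n\omega^2p^3)$ arithmetic operations, comparisons and square roots. For a fixed bandwidth and a fixed number of secant equations, this is linear in $n$.

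## Appendix: Two secant equations with a general pattern

We first show that the chordal graphs are exactly those for which the conclusion of Lemma 2.2 holds for all data. We write $\mathbf 1_v$ for the unit vector at vertex $v$.

**Proposition A.1:** If $G$ is not chordal, there is an $S\in\mathbb R^{n\times2}$ such that, for every cover, $Q_G(S,S)$ contains both $I$ and a matrix that is not positive definite on $\mathcal L$.

**Proof:** Number a chordless cycle $1,\dots,r$, where $r\ge4$. Let $\sigma_v=(1,v)^T$ on the cycle and $\sigma_v=0$ elsewhere. A clique meets the cycle in at most two vertices, whose rows are independent. So $\mathcal L$ consists of all vectors supported on the cycle. Let

$$\Omega=\sum\frac{(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^T}{u-v},$$

summed over $(u,v)=(1,2),\dots,(r-1,r),(r,1)$. Then $\Omega S=0$, and the form of $\Omega$ on $\mathcal L$ is nonzero. Take $I+\tau\Omega$ for a suitable real $\tau$. ∎

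The next theorem shows that any criterion valid for all patterns with $p=2$ must decide every strict linear matrix inequality. Its proof borrows the duality between stresses and second-order motions from rigidity theory [6], and the braced parallelogram from the theory of linkages [15].

**Theorem A.2:** For rational data, the following problems are reducible to each other in polynomial time.

(a) Given $G$ and $S,Y\in\mathbb Q^{n\times2}$, decide whether $Q_G(Y,S)$ contains a positive definite matrix.

(b) Given symmetric $A_0,\dots,A_r$, decide whether $A_0+\sum_{j\geq1}\xi_jA_j$ is positive definite for some $\xi$.

This remains true if (a) is restricted to instances in which $Q_G(Y,S)$ is nonempty and $Y^TS$ is symmetric and positive definite.

**Proof:** Gaussian elimination reduces (a) to (b).

For the converse, (b) is solvable exactly when the span of $A_0'=A_0\oplus1$ and $A_j'=A_j\oplus0$, $j\ge1$, contains a positive definite matrix. Let $d$ be the order of these matrices. By separation, (b) is unsolvable exactly when

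$$\langle A_j',X^\circ\rangle=0,\qquad j=0,\dots,r, \tag{A.1}$$

has a nonzero solution $X^\circ\succeq0$.

*A normal form.* We enlarge $X^\circ$ to a matrix $X$ of order $N$ and replace (A.1) by equations

$$q_a(X):=a^TXa-\sum_{k=1}^Na_kX_{kk}=0, \tag{A.2}$$

where each $a$ is rational and has two or three nonzero entries. Here $e_k$ denotes a coordinate vector.

The choice $a=e_k+e_l$ imposes $X_{kl}=0$. We impose this for all $k\ne l$ with $\max(k,l)>d$. For an index $h>d$, two further equations are then available, with distinct indices:

- $a=-e_k-e_l+\frac12e_h$ imposes $X_{hh}=8(X_{kk}+X_{ll}+X_{kl})$.
- $a=\frac{\lambda-1}{\lambda+1}(e_h-e_k)$ imposes $X_{hh}=\lambda X_{kk}$, for rational $\lambda>0$ with $\lambda\neq1$. Two such equations give $\lambda=1$.

The forms $X_{kk}$ for $k\le d$ and $X_{kk}+X_{ll}+X_{kl}$ for $k<l\le d$ are a basis of the linear forms in $X^\circ$. They are nonnegative when $X^\circ\succeq0$. By repeated scaling and addition, we can force a new diagonal entry to equal any positive rational combination of them.

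Write each equation in (A.1) as $\varphi=\varphi'$ with two such combinations, adding $X_{11}$ to both sides so that neither is empty. Create entries $X_{kk}=\varphi$ and $X_{hh}=2\varphi'$, and impose $X_{hh}=2X_{kk}$.

The resulting system (A.2) has polynomial size. Its positive semidefinite solutions correspond linearly and bijectively to those of (A.1).

*The graph.* Give each $a$ an extra coordinate $a_0=1-\sum_{k\ge1}a_k$. The *box* of $a$ is the set of at most $81$ points $u\in\mathbb Q^{N+1}$ with $u_k\in\{0,a_k,2a_k\}$ for all $k$. The vertices of $G$ are the points of all the boxes, together with $e_0,\dots,e_N$. Join two vertices if they differ in exactly one coordinate, and also join $0$ to each $a$.

Let row $u$ of $S$ be $(1,t_u)$, where $t_u=\sum_{k\geq0}u_k$. Adjacent vertices have different values of $t$. Put

$$H_0=\mathbf 1_0\mathbf 1_0^T+\mathbf 1_{e_0}\mathbf 1_{e_0}^T,\qquad Y=H_0S .$$

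Then $H_0\in Q_G(Y,S)$ and $Y^TS=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$.

By separation, $Q_G(Y,S)$ contains no positive definite matrix exactly when some nonzero $\Xi\succeq0$ is orthogonal to $Q_G(0,S)$ and has $\langle\Xi,H_0\rangle\le0$. Write $\Xi$ as the Gram matrix of vectors $z_u$. The inequality says that $z_0=z_{e_0}=0$.

The members of $Q_G(0,S)$ are the sums $\sum\omega_{uv}(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^T$ over edges for which $\sum\omega_{uv}(t_u-t_v)(\mathbf 1_u-\mathbf 1_v)=0$. So orthogonality says that there are numbers $\mu_u$, which we normalize by $\mu_0=0$, with

$$\|z_u-z_v\|^2=(t_u-t_v)(\mu_u-\mu_v)\quad\text{on every edge}. \tag{A.3}$$

It remains to show that (A.3) has a solution with $z_0=z_{e_0}=0$ and some $z_u\ne0$ if and only if (A.2) has a nonzero solution $X\succeq0$.

*The correspondence.* Put $\zeta_u=(t_u,z_u,\mu_u)$, $\mathcal Q(t,z,\mu)=\|z\|^2-t\mu$, and $\nu(w)=(1,w,\|w\|^2)$. Equation (A.3) says that $\mathcal Q(\zeta_u-\zeta_v)=0$. Equivalently, $\zeta_u-\zeta_v=(t_u-t_v)\nu(w)$ for some vector $w$, which we call the *slope* of the edge. Direct calculation gives

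$$\mathcal Q\big(c\,\nu(w)+c'\nu(w')\big)=-cc'\|w-w'\|^2. \tag{A.4}$$

Suppose (A.3) holds with $z_0=z_{e_0}=0$. By (A.4), the edges of a triangle have equal slopes. The vertices on a line parallel to a coordinate axis form a clique, so all edges on that line have one slope. Let $w_k$ be the slope of the $k$th axis. Then $w_k=z_{e_k}$, and in particular $w_0=0$.

Consider two lines of a box in direction $k$ that differ in just one other coordinate. They are joined by three edges, whose differences $d_0,d_1,d_2$ in $\zeta$ have the same nonzero first component. Since $\zeta$ is affine on each line, $d_0+d_2=2d_1$. As $\mathcal Q(d_1)=0$, (A.4) gives $d_0=d_2$. So the two lines have the same slope.

It follows that all lines of a box in direction $k$ have slope $w_k$. Hence at every vertex

$$\zeta_u=\sum_{k=0}^Nu_k\,\nu(w_k). \tag{A.5}$$

Let $X$ be the Gram matrix of $w_1,\dots,w_N$. Since $t_a=1$ and $w_0=0$, (A.5) gives $\mathcal Q(\zeta_a)=q_a(X)$. The edge from $0$ to $a$ therefore imposes (A.2). Also $X\ne0$ exactly when some $z_u\neq0$.

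Conversely, let $X\succeq0$ be a nonzero solution of (A.2). Take vectors $w_1,\dots,w_N$ with Gram matrix $X$, put $w_0=0$, and define $\zeta$ by (A.5). Then (A.3) holds on every edge, $z_0=z_{e_0}=0$, and some $z_{e_k}\ne0$. ∎
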